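# The joint law of spiked sample eigenvalues under arbitrary dependence among the variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the joint asymptotic distribution of the $p$ largest sample eigenvalues in a spiked covariance model whose spikes have the same order of magnitude and whose variables may depend on each other in any way. The dimension $d$ may be any function of the sample size $n$, and the spikes need not diverge. We assume only that fourth powers of linear forms are uniformly integrable, and that the $p$ eigenvalues separate from the sample spectrum of the remaining components. The fluctuations are then those of the eigenvalues of a $p\times p$ Gaussian matrix with explicit mean and covariance. Dependence can change the location and the covariance, and it can produce a shift as large as the fluctuations themselves. We also obtain the angles of the sample eigenvectors and a correction to the ellipticity test.

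*Key words and phrases.* Principal Component Analysis, spiked covariance model, dependent variables, central limit theorem, HDLSS.

## 1 Introduction

Inference in Principal Component Analysis rests on the joint distribution of a few large sample eigenvalues. Principal components are uncorrelated by construction, but in mixtures, in data with a common volatility and in nonlinear features they are not independent. It is therefore of interest to know this distribution without a model for the dependence.

Let $X_1,\dots,X_n$ be independent copies of a centered vector $X\in\mathbb R^d$ with covariance matrix
$$\Sigma=O\operatorname{diag}(\tau_1,\dots,\tau_p,\sigma_{p+1},\dots,\sigma_d)O^\top. \tag{1.1}$$
Here $O$ is orthogonal, $p$ is fixed, and the spikes $\tau_1\ge\dots\ge\tau_p$ have the same order. After a rotation we take $O=I$ and write $X=(Y,\xi)$, with signal $Y\in\mathbb R^p$ and noise $\xi\in\mathbb R^{d-p}$. The matrix $S=n^{-1}\sum_jX_jX_j^\top$ has corresponding blocks $S_{11},S_{12},S_{21},S_{22}$ and eigenvalues $\hat\tau_1\ge\hat\tau_2\ge\cdots$. In the following review the $\sigma_i$ are of order one.

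The classical context, with $d$ fixed, goes back to Anderson (1963). In the High-Dimension, Low Sample Size (HDLSS) context, Bolivar-Cime and Perez-Abreu (2014), building on Jung and Marron (2009), obtain the joint limit law for fixed $n$. They assume bounded fourth moments and no independence or mixing. They require $\tau_i\sim c_id^\alpha$ with $\alpha>1$, and they let $n\to\infty$ only after $d\to\infty$. Yata and Aoshima (2009) and Jirak and Wahl (2023) allow arbitrary dependence with growing $n$. The expansions of Jirak and Wahl apply to (1.1) when $\tau_p\gg d/\sqrt n$, a range in which the noise leaves no trace in the limit.

The Random Matrix Theory context reaches spikes of order $1+d/n$, but under structural assumptions. Paul (2007) treats Gaussian data. Bai and Yao (2008) take noise with independent entries that is independent of the signal. Wang and Fan (2017), Cai et al. (2020), Jiang and Bai (2021) and Zhang et al. (2022) consider linear images of independent variables. Elliptical and separable models are studied by Yin and Zhou (2023) and Wang and Qin (2026). For nonlinear dependence, Wang et al. (2024) find first-order limits and Fan et al. (2026) prove local laws, both assuming concentration of quadratic forms.

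Our main result, Theorem 2.1, gives the joint law for spikes as small as $1+d/n$ in order, with the freedom of dependence of the HDLSS context. It uses no linear structure, symmetry, mixing or concentration of quadratic forms, and the signal may depend on the noise. To our knowledge no limit law was available in this generality. The answer differs from the one for independent components, as Propositions 4.1 and 4.2 show. We do not treat a growing number of spikes, or a gap that vanishes relative to $\hat\tau_p$.

Several tools are borrowed. The reduction to a Schur complement is that of Paul (2007) and Bai and Yao (2008). Equation (2.2) is of Marchenko–Pastur type, as in Louart (2021), and we solve it by the method of Helton et al. (2007). The martingale and characteristic function arguments descend from Bai and Silverstein (2004) and Lytova and Pastur (2009). Our formulation for nearly equal spikes follows Knowles and Yin (2014), whose results for Wigner matrices also contain a third-moment shift. The main step here is to use an independent observation as a test vector in the moment equations, which closes them without any hypothesis on the dependence.

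Section 2 deals with the eigenvalues, first for fixed $n$ and then for growing $n$. Section 3 concerns the eigenvectors. Section 4 works out particular cases and their consequences for inference.

## 2 Limit laws of the sample eigenvalues

We write $\lambda_i(A)$ for the $i$th largest eigenvalue of a symmetric matrix $A$. Two sequences of laws *merge* if their bounded Lipschitz distance tends to zero.

### 2.1 Fixed sample size

For fixed $n$ an elementary argument suffices. It follows the geometric representation of Yata and Aoshima (2012); see also Jung et al. (2012) for $\alpha=1$. We include it for completeness.

**Proposition 2.1.** *Let $n$ be fixed, $\sigma_i=\sigma$ and $\alpha>1/2$. Suppose that $(d^{-\alpha/2}Y,\ d^{-\alpha}(\|\xi\|^2-\sigma d))$ converges in law to $(Y^*,\rho^*)$ as $d\to\infty$. Then $d^{-\alpha}(n\hat\tau_i-\sigma d)_{i\le n}$ converges in law to the ordered eigenvalues of $(Y_j^{*\top}Y_k^*+\delta_{jk}\rho_j^*)_{j,k\le n}$, where the $(Y_j^*,\rho_j^*)$ are independent copies of the limit.*

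*Proof.* The $n\hat\tau_i$ are the eigenvalues of $(Y_j^\top Y_k+\xi_j^\top\xi_k)_{j,k}$. For $j\ne k$ we have $E(\xi_j^\top\xi_k)^2=\sigma^2(d-p)=o(d^{2\alpha})$. The claim follows from the continuity of eigenvalues. □

For $\alpha>1$, Markov's inequality gives $\rho^*=0$. This is Theorem 2.1 of Bolivar-Cime and Perez-Abreu (2014).

### 2.2 Growing sample size and arbitrary dimension

From now on $n\to\infty$, while $d$ and the law $P$ of $X$ depend on $n$ in any way. The data are divided by a common scale, normally $\tau_1^{1/2}$. We assume the following.

(a) The variables $(u^\top X)^4$, over all unit vectors $u$ and all $n$, are uniformly integrable.

(b) There are constants $L,\varepsilon>0$ such that $P(\|S_{22}\|\le L,\ \hat\tau_p\ge L+4\varepsilon)\to1$.

Put $x=n^{-1/2}\xi$. A *trimming* replaces $P$ by $P(\cdot\mid B)$, where $nP(B^c)\to0$. It changes the law of the sample by $o(1)$ in total variation and preserves (a) and (b). It may alter the mean and covariance of $X$, but the proofs in the rest of this section use no assumption on these. A trimming is *admissible* if, under the new law, $\|Y\|^2\le n$ almost surely and some positive definite matrix $A$ satisfies
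$$x^\top Ax<1\ \text{ a.s.},\qquad A^{-1}+E\frac{\xi\xi^\top}{1-x^\top Ax}\preceq(L+\varepsilon)I. \tag{2.1}$$

The following objects are computed under an admissible trimming. Section 2.3 shows that they exist. For $\operatorname{Re}z>L+2\varepsilon$, let $G_z$ be the solution of
$$G_z=\big(zI-E[\omega_z\xi\xi^\top]\big)^{-1},\qquad \omega_z(X)=\frac1{1-x^\top G_zx}, \tag{2.2}$$
obtained by iteration from $G=0$. For $a\in\mathbb R^p$ set
$$\begin{aligned}M(z)&=E[\omega_zYY^\top]+E[\omega_zY\xi^\top]\,G_z\,E[\omega_z\xi Y^\top],\\ V_z^a(X)&=a^\top\big(Y+E[\omega_zY\xi^\top]\,G_z\xi\big).\end{aligned}$$
Let $X'$ be an independent copy of $X$, and put $k_z(X,X')=n^{-1/2}\xi^\top G_z\xi'$. Define operators on $L^2(P)$ by
$$(T_{zw}f)(X)=E_{X'}\big[k_z(X,X')\,k_w(X,X')\,(\omega_z\omega_wf)(X')\big],\qquad U_{zw}=T_{zw}(I-T_{zw})^{-1}.$$
With $h_z^{ab}=\omega_z(I-T_{zz})^{-1}(V_z^aV_z^b)$, let
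$$\mathsf m_z(a,b)=E\big[(\omega_z^2V_z^a)(X)\,k_z(X,X')^3\,(\omega_z^2V_z^b)(X')\big], \tag{2.3}$$
$$\begin{aligned}\mathsf c_{zw}(a,b;u,v)={}&\operatorname{Cov}(h_z^{ab},h_w^{uv})\\&+E\big[\omega_z\omega_w\{V_z^aV_w^u\,U_{zw}(V_z^bV_w^v)+V_z^aV_w^v\,U_{zw}(V_z^bV_w^u)\}\big].\end{aligned}\tag{2.4}$$
Covariances of complex variables are bilinear throughout. Finally, let $\mathcal G(\lambda)$, $\lambda\ge L+3\varepsilon$, be jointly Gaussian real symmetric $p\times p$ matrices with
$$E\,a^\top\mathcal G(\lambda)b=\mathsf m_\lambda(a,b),\qquad \operatorname{Cov}\big(a^\top\mathcal G(\lambda)b,\ u^\top\mathcal G(\mu)v\big)=\mathsf c_{\lambda\mu}(a,b;u,v).$$

**Theorem 2.1.** *Assume (a) and (b). For large $n$ admissible trimmings exist, and for any of them the following holds.*

(i) *For each $i\le p$, the equation $\lambda_i(M(\theta))=\theta$ has a unique root $\theta_i>L+3\varepsilon$. The roots are bounded, $\theta_1\ge\dots\ge\theta_p$, and $J(\theta_i):=I-M'(\theta_i)\succeq I$.*

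(ii) *Choose $y_i\in\mathbb R^p$ with $M(\theta_i)y_i=\theta_iy_i$, and with $y_i^\top J(\theta_i)y_j=\delta_{ij}$ whenever $\theta_i=\theta_j$. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_p)$, and let $N$ be the symmetric matrix with $N_{ij}=y_i^\top\mathcal G(\theta_i)y_j$ for $i\le j$. Then the laws of*
$$\big(\sqrt n\,(\hat\tau_i-\theta_i)\big)_{i\le p}\qquad\text{and}\qquad\big(\lambda_i(\sqrt n\,\Theta+N)-\sqrt n\,\theta_i\big)_{i\le p}$$
*merge.*

The spacings of the roots are unrestricted. If they are all much larger than $n^{-1/2}$, the approximating vector can be replaced by the normal vector $(N_{ii})_{i\le p}$. If the roots coincide, it is the spectrum of $N$.

**Remark 2.1.** Since $\hat\tau_p\ge\lambda_p(S_{11})=\tau_p+o_P(1)$, any high-probability bound $\|S_{22}\|\le L<\liminf\tau_p$ gives (b).

In the model of Bolivar-Cime and Perez-Abreu (2014), the scaled noise has $E\|\xi\|^4=O(d^{2-2\alpha})\to0$. So for any $d(n)\to\infty$, both assumptions follow from the uniform integrability of $\|Y\|^4$. This cannot be weakened to boundedness, because a mass $1/n$ at $\|Y\|^2=\sqrt n$ creates a Poisson term.

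Much smaller spikes are also covered. Consider centered isotropic vectors $\xi_j\in\mathbb R^m$ whose unit linear forms are bounded in $L^q$ for some $q>4$. For $n\ge2m$, Tikhomirov (2018) proves that
$$\|S_{22}-I\|\le C\big(n^{-1}\max_j\|\xi_j\|^2+\sqrt{m/n}\big)$$
with probability at least $1-1/m$. Suppose also that $\|\xi\|^2=O(m)$ almost surely and $m=d-p\to\infty$. Adding observations when $n<2m$, we see that (b) holds after scaling whenever the unscaled spikes satisfy $\tau_p\ge C'(1+d/n)$.

The proof of Theorem 2.1 needs some preparation. The letters $c,C$ denote positive constants independent of $n$ and $d$.

### 2.3 The deterministic equation

We regard $\mathbb R^p$ and $\mathbb R^{d-p}$ as subspaces of $\mathbb R^d$, and $\Pi$ is the projection onto the second. For a complex symmetric $d\times d$ matrix $A$ such that $R=(z-A_{22})^{-1}$ exists, put
$$\mathcal K(A)=\begin{pmatrix}A_{11}+A_{12}RA_{21}&A_{12}R\\RA_{21}&R\end{pmatrix},\qquad \mathcal H(A)=I-\Pi+\mathcal K(A)\Pi.$$
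Block multiplication gives $(A-z\Pi)\mathcal H(A)^\top=(I-\Pi)\mathcal K(A)-\Pi$. Hence
$$\mathcal K(B)-\mathcal K(A)=\mathcal H(A)(B-A)\mathcal H(B)^\top. \tag{2.5}$$

Let $A\succeq0$ be real, let $B=A+n^{-1}XX^\top$, and suppose that $\eta=\min(1,|\operatorname{Im}z|)>0$. With $W=\mathcal H(A)X$, (2.5) and the Sherman–Morrison formula give
$$\mathcal H(B)X=\hat\omega W,\qquad \mathcal K(B)-\mathcal K(A)=\frac{\hat\omega}{n}WW^\top,\qquad \hat\omega=\frac1{1-x^\top\mathcal K(A)x}=1+x^\top\mathcal K(B)x. \tag{2.6}$$
We write $W^a=a^\top W$ and $S^{(j)}=S-n^{-1}X_jX_j^\top$.

Suppose that $\|X\|^2\le Cn$ and $|z|\le C$. Then $|\hat\omega|\le C/\eta$. Since $\|A_{12}R\|\le\|A_{11}\|^{1/2}\|A_{22}^{1/2}R\|$, we also have $\|\mathcal H(A)\|\le CZ_A/\eta$, where $Z_A=1+\operatorname{tr}A_{11}$. If $A$ is a partial sum of $S$, every moment of $Z_A$ is bounded, because $\operatorname{tr}S_{11}$ is a sum of independent variables in $[0,C]$ with bounded total mean.

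We use the Efron–Stein inequality in the form $E|f-Ef|^2\le\sum_jE|f-f_j|^2$, valid whenever $f_j$ does not depend on $X_j$. With (a) and (2.6), it gives for unit vectors $a,b\in\mathbb C^d$
$$E\big|a^\top(\mathcal K(S)-\mathcal K(S^{(j)}))b\big|^2\le\frac{C}{\eta^{C}n^2},\qquad E\big|a^\top(\mathcal K(S)-E\mathcal K(S))b\big|^2\le\frac{C}{\eta^{C}n}. \tag{2.7}$$

**Proposition 2.2.** *Under (a) and (b), an admissible trimming exists for large $n$.*

*Proof.* By (a), $nP(\|Y\|^2>n)\to0$. Since $\max_j\|x_j\|^2\le\|S_{22}\|$, (b) gives $nP(\|x\|^2>L)\to0$. We first remove these two events.

Put $Q=S_{22}$, $Q_j=Q-x_jx_j^\top$, $s=L+\varepsilon/4$ and $\lambda=L+\varepsilon/2$. Testing on a top eigenvector of $Q$ shows that $\sum_j(\|Q\|-\|Q_j\|)\le\|Q\|$. So when $\|Q\|>s$, at most $s/(s-L)$ indices satisfy $\|Q_j\|\le L$. By exchangeability and (b),
$$P(\|Q_1\|\le L,\ \|Q\|>s)=o(1/n). \tag{2.8}$$

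Let $R=(\lambda-Q_1)^{-1}1\{\|Q_1\|\le L\}$ and $A=ER$, so that $cI\preceq A\preceq CI$. If $\|Q_1\|\le L$ and $\|Q\|\le s$, then
$$(1-x_1^\top Rx_1)^{-1}=1+x_1^\top(\lambda-Q)^{-1}x_1\in[1,C],$$
so $x_1^\top Rx_1\le1-2c_0$ for a constant $c_0>0$. Take $B=\{x^\top Ax\le1-c_0\}$. Given $X_1\notin B$, the bounded variable $x_1^\top Rx_1$ has mean above $1-c_0$. It therefore exceeds $1-2c_0$ with conditional probability at least $c$, and then the event in (2.8) occurs. Thus $nP(B^c)\to0$.

Take expectations of $\lambda(\lambda-Q)^{-1}=I+Q(\lambda-Q)^{-1}$ on the event $\{\|Q\|\le L\}$. The Sherman–Morrison formula gives, in operator norm,
$$\lambda A=I+E\Big[\frac{1\{\|Q\|\le L\}}{1-x_1^\top Rx_1}\,\xi_1\xi_1^\top R\Big]+o(1).$$
With probability tending to one, $R$ is within $C\eta$ of $(\lambda+i\eta-Q_1)^{-1}$. Applying (2.7) and then letting $\eta\to0$ shows that $x_1^\top(R-A)x_1\to0$ in probability. By (a) and the Cauchy–Schwarz inequality, the bounded fraction above can be replaced by $1_B(X_1)/(1-x_1^\top Ax_1)$. Since $R$ is independent of $X_1$, multiplying by $A^{-1}$ yields
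$$A^{-1}+E\frac{1_B\,\xi\xi^\top}{1-x^\top Ax}=\lambda I+o(1).$$
This proves (2.1) for $P(\cdot\mid B)$. □

We now fix an admissible trimming. By (2.1), $\|x\|^2\le L+\varepsilon$. Put $\Sigma_z=E[\omega_zXX^\top]$ and
$$\mathcal T_z(D)=G_z\,E[\omega_z^2(x^\top Dx)\xi\xi^\top]\,G_z.$$

**Proposition 2.3.**

(i) *On $\operatorname{Re}z>L+2\varepsilon$, the iteration in (2.2) converges to an analytic function $G_z$ with $G_{\bar z}=\overline{G_z}$. Moreover $\|G_z\|\le C$, $1/2\le|\omega_z|\le C$ and $\|\mathcal T_z^m\|\le Ce^{-cm}$.*

(ii) *There is a constant $r\in(0,\varepsilon/4)$ such that $\|T_{zw}^m\|_{L^2\to L^2}\le Ce^{-cm}$ for all $z,w$ within $2r$ of $[L+3\varepsilon,\infty)$.*

(iii) *For $\lambda\ge L+3\varepsilon$ we have $M'(\lambda)\preceq0$, and the Gaussian family $\mathcal G$ exists.*

*Proof.* (i) Take $A$ from (2.1) and set $A_0=(A^{-1}+\varepsilon I/2)^{-1}$. Then $cI\preceq A_0\preceq CI$ and $A_0\preceq(1-c)A$. On complex symmetric matrices, the norm $\|G\|_*=\|A_0^{-1/2}GA_0^{-1/2}\|$ is therefore uniformly equivalent to the operator norm. Let
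$$\Phi_z(G)=\Big(zI-E\frac{\xi\xi^\top}{1-x^\top Gx}\Big)^{-1}.$$
If $\|G\|_*<1$, then $|x^\top Gx|\le x^\top A_0x\le1-c$. By (2.1), the real part of the matrix being inverted is at least $A_0^{-1}+\varepsilon I/2\succeq(1+c)A_0^{-1}$. Hence $\|\Phi_z(G)\|_*\le1/(1+c)$.

By Earle and Hamilton (1970), a holomorphic map of the open unit ball of a Banach space into a smaller concentric ball has a unique fixed point, and its iterates converge to that point. This gives $G_z$ and the bounds on $G_z$ and $\omega_z$. The iterates are bounded and analytic in $z$, and they respect conjugation, so the same holds for the limit.

The derivative of $\Phi_z$ at $G_z$ is $\mathcal T_z$. For a small constant $c'>0$, the map $G_z+(1+c')(\Phi_z-G_z)$ preserves the unit ball and fixes $G_z$. Cauchy's estimate for its iterates gives $\|(1+c')^m\mathcal T_z^m\|\le C$.

(ii) We have $T_{zw}f=x^\top G_zE[\omega_z\omega_wf\xi\xi^\top]G_wx$. So $T_{zw}$ is bounded on $L^\infty$ and analytic in $(z,w)$, hence uniformly Lipschitz near the half-line.

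For real $\lambda$ we have $T_{\lambda\lambda}(x^\top Dx)=x^\top\mathcal T_\lambda(D)x$, and (i) gives $T_{\lambda\lambda}^m1\le Ce^{-cm}$. For real $\lambda,\mu$, the Cauchy–Schwarz inequality in the $m$-fold integral gives
$$|T_{\lambda\mu}^mf|\le\|f\|_\infty(T_{\lambda\lambda}^m1)^{1/2}(T_{\mu\mu}^m1)^{1/2}.$$
Thus a fixed power of $T_{\lambda\mu}$ has norm at most $1/4$ on $L^\infty$. For small $r$, the same power of $T_{zw}$ has norm at most $1/2$. This proves the bound on $L^\infty$. The symmetry
$$E[\omega_z\omega_w\,f\,T_{zw}g]=E[\omega_z\omega_w\,g\,T_{zw}f] \tag{2.9}$$
transfers it to $L^1$, and interpolation gives it on $L^2$.

(iii) Differentiating (2.2) gives $G_\lambda'=-\sum_{m\ge0}\mathcal T_\lambda^m(G_\lambda^2)\preceq0$. Hence $\omega_\lambda'\le0$ and $\Sigma_\lambda'\preceq0$. The matrix $\mathcal K(A)$ depends only on $A-z\Pi$. So by (2.5), the derivative of $\mathcal K(\Sigma_\lambda)$ is
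$$\mathcal H(\Sigma_\lambda)(\Sigma_\lambda'-\Pi)\mathcal H(\Sigma_\lambda)^\top\preceq0.$$
Its upper left block is $M'(\lambda)$.

It remains to check that (2.4) is positive semidefinite. For independent copies $X_0,\dots,X_m$ put
$$F_m^{ab}(\lambda)=V_\lambda^a(X_0)V_\lambda^b(X_m)\prod_{l=0}^m\omega_\lambda(X_l)\prod_{l=1}^mk_\lambda(X_{l-1},X_l).$$
The second line of (2.4) equals $\frac12\sum_{m\ge1}E[(F_m^{ab}+F_m^{ba})(\lambda)\,(F_m^{uv}+F_m^{vu})(\mu)]$, which is a Gram kernel. □

### 2.4 Fluctuations of the Schur complement

Let
$$\Gamma_z=\sqrt n\,\big(\mathcal K(S)-\mathcal K(\Sigma_z)\big),$$
and define $\Gamma_z^{(j)}$ in the same way from $S^{(j)}$. The upper left block of $\Gamma_z$ is
$$\hat{\mathcal G}(z)=\sqrt n\,(\hat M(z)-M(z)),\qquad \hat M(z)=S_{11}+S_{12}(z-S_{22})^{-1}S_{21}.$$
We extend $V_z^a$ to $a\in\mathbb C^d$ by $V_z^a=a^\top\mathcal H(\Sigma_z)X$. In particular $V_z^{x'}=k_z(X',\cdot)$.

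Let $\hat\omega_j$ and $W_j$ be given by (2.6) with $A=S^{(j)}$ and $X=X_j$. Then
$$W_j^b=V_z^b(X_j)+b^\top\Gamma_z^{(j)}x_j,\qquad \hat\omega_j-\omega_z(X_j)=n^{-1/2}\,\hat\omega_j\,\omega_z(X_j)\,x_j^\top\Gamma_z^{(j)}x_j. \tag{2.10}$$
Let $\zeta_j$ be $\omega_z(X_j)V_z^a(X_j)W_j^b$ minus its expectation over $X_j$. Applying (2.5) to $\Sigma_z$ and $S$ gives
$$a^\top\Gamma_zb=\frac1{\sqrt n}\sum_j\zeta_j+\frac1n\sum_j\hat\omega_j\,\omega_z(X_j)\,(x_j^\top\Gamma_z^{(j)}x_j)\,V_z^a(X_j)\,W_j^b+\varrho, \tag{2.11}$$
where
$$\varrho=n^{-1/2}\sum_ja^\top\mathcal H(\Sigma_z)\Sigma_z\Pi\big(\mathcal K(S^{(j)})-\mathcal K(S)\big)b.$$
By (2.7), $E|\varrho|\le C\eta^{-C}n^{-1/2}$ for bounded $a,b$.

In the next three lemmas, spectral parameters are bounded and lie within $2r$ of $[L+3\varepsilon,\infty)$, and test vectors are bounded elements of $\mathbb C^d$. Both may depend on $n$, so the conclusions hold uniformly in them.

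**Lemma 2.1.** $E|a^\top\Gamma_zb|^2\le C\eta^{-C}$.

*Proof.* Let $\Delta=n^{-1/2}E\Gamma_z$ and $D=\Pi\Delta\Pi$. By (2.7), it suffices to show that $\|\Delta\|\le C\eta^{-C}n^{-1/2}$. Also by (2.7), the variable $n^{-1/2}x_1^\top\Gamma_z^{(1)}x_1$ differs from $x_1^\top Dx_1$ by $O(\eta^{-C}n^{-1/2})$ in $L^2$. Taking expectations in (2.11),
$$a^\top\Delta b=E\big[\hat\omega_1\,\omega_z(X_1)\,(x_1^\top Dx_1)\,V_z^a(X_1)\,W_1^b\big]+O(\eta^{-C}n^{-1/2}).$$
So it is enough to bound $D$.

Take $a,b$ in the range of $\Pi$. By (2.10), replacing $\hat\omega_1$ by $\omega_z(X_1)$, and then $E[W_1^b\mid X_1]$ by $V_z^b(X_1)$, costs $O(\eta^{-C}(\|D\|^2+n^{-1/2}))$. The main term becomes $a^\top\mathcal T_z(D)b$. Proposition 2.3(i) now gives
$$\|D\|\le K(\|D\|^2+n^{-1/2}),\qquad K=C\eta^{-C}.$$
For these test vectors only the lower right blocks of the random matrices occur, and they have norm at most $1/\eta$ for every $z$. Hence the inequality holds, with the same $K$, on the vertical half-line leading from $z$ away from the real axis.

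Along this half-line $D$ is continuous and tends to zero at infinity. If $4K^2<\sqrt n$, the inequality excludes the value $\|D\|=1/(2K)$. So $\|D\|<1/(2K)$, and therefore $\|D\|\le2Kn^{-1/2}$. If $4K^2\ge\sqrt n$, the trivial bound $\|D\|\le C/\eta$ suffices. □

In Lemmas 2.2 and 2.3 the imaginary parts are also bounded away from zero. Then $|V_z^a|^4$ and $|W_j^a|^4$ are uniformly integrable. This follows from (a), because $\mathcal H(S^{(j)})$ is independent of $X_j$ and its norm has bounded moments.

**Lemma 2.2.** *The joint law of the real and imaginary parts of finitely many variables $a_l^\top\Gamma_{z_l}b_l$ merges with the Gaussian law having the same mean and covariance.*

*Proof.* The first two moments are bounded. By passing to subsequences and using the Cramér–Wold device, it suffices to treat $F=\operatorname{Re}\sum_la_l^\top\Gamma_{z_l}b_l$ with convergent variance.

Let $\psi_A(X)=\operatorname{Re}\sum_l\hat\omega W^{a_l}W^{b_l}$, where the $l$th term is given by (2.6) at $z_l$. The martingale differences of $F$ are $n^{-1/2}\phi_j(X_j)$, where $\phi_j$ is the function $E[\psi_{S^{(j)}}\mid X_1,\dots,X_{j-1}]$, centered in $L^2(P)$. Uniform integrability gives the Lindeberg condition. By the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3), it remains to prove that the conditional variance $n^{-1}\sum_j\|\phi_j\|^2$ concentrates around its mean. We show that $\operatorname{Var}\|\phi_j\|^2\le C/n$. Norms and inner products of functions are those of $L^2(P)$.

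Fix $i<j$. Put $A=S^{(j)}-n^{-1}X_iX_i^\top$ and $\delta=\psi_{S^{(j)}}-\psi_A$. For a given $l$, let $(\hat\omega,W)$ and $(\tilde\omega,\tilde W)$ come from (2.6) for $(A,X)$ and $(A,X_i)$, and let $t=x_i^\top\mathcal K(A)x$. Adding $X_i$ changes $W$ by $t\tilde\omega\tilde W$ and changes $\hat\omega$ by $O(|t|^2)$. So each summand of $\delta(X)$ is the real part of
$$t\,\hat\omega\tilde\omega\,(W^a\tilde W^b+\tilde W^aW^b)+O\big(|t|^2(q^2+\tilde q^2)\big), \tag{2.12}$$
where $q=|W^a|+|W^b|$ and $\tilde q=|\tilde W^a|+|\tilde W^b|$.

Write $\lesssim$ for inequality up to a factor $CZ_A^C$. We have
$$|t|\lesssim1,\qquad E_X|t|^4+E_{X_i}|t|^4\lesssim n^{-2},\qquad E_Xq^4+E_{X_i}\tilde q^4\lesssim1,\qquad \tilde q^2\lesssim n.$$
Consequently
$$\|tq\tilde q\|^4\lesssim\frac{\tilde q^4}{n^2},\qquad \|t^2q^2\|^4\lesssim E_X[|t|^4q^4],\qquad \|t^2\tilde q^2\|^4\lesssim\frac{\tilde q^8}{n^4}\lesssim\frac{\tilde q^4}{n^2}.$$
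Integrating first over $X_i$ gives $E\|\delta\|^4\le Cn^{-2}$.

Next, let $g\in L^2(P)$ not depend on $X_i$. Then $\langle g,t\hat\omega W^a\rangle=n^{-1}\xi_i^\top\mathcal K(A)E_X[g\hat\omega W^a\xi]$. By Hölder's inequality, $\|E_X[g\hat\omega W^a\xi]\|\lesssim\|g\|$. Also, the squared norm of the remainder in (2.12) has $X_i$-expectation $\lesssim n^{-2}$. Hence $E_{X_i}\langle g,\delta\rangle^2\lesssim\|g\|^2n^{-2}$.

Define $\phi_{ji}$ like $\phi_j$, with $A$ in place of $S^{(j)}$. It does not depend on $X_i$, and every moment of its norm is bounded. In
$$\|\phi_j\|^2-\|\phi_{ji}\|^2=2E\big[\langle\phi_{ji},\delta\rangle\mid X_1,\dots,X_{j-1}\big]+\|\phi_j-\phi_{ji}\|^2,$$
both terms are $O(1/n)$ in $L^2$, by the two bounds above and Jensen's inequality. The Efron–Stein inequality completes the proof. □

**Lemma 2.3.** *With (2.3) and (2.4) extended to test vectors in $\mathbb C^d$,*
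$$E\,a^\top\Gamma_zb=\mathsf m_z(a,b)+o(1),\qquad \operatorname{Cov}(a^\top\Gamma_zb,\ u^\top\Gamma_wv)=\mathsf c_{zw}(a,b;u,v)+o(1).$$

*Proof.* Denote the covariance on the left by $\mathcal C_{zw}(a,b;u,v)$. It is a bounded deterministic multilinear form, symmetric within each pair. Put $s_{zw}^{bu}(X)=\mathcal C_{zw}(b,x;u,x)$.

We use the following consequence of (a) repeatedly.

(∗) If $g$ is a bounded vector-valued function, then $g(X)^\top x'$ is bounded and is $O(n^{-1/2})$ in $L^4(P\otimes P)$.

By Hölder's inequality, a term containing such a factor and at most three factors of type $V$ or $k$ is negligible.

*Step 1: moment equations.* Let $F=2\operatorname{Re}u^\top\Gamma_wu$, define $F_1$ likewise from $\Gamma_w^{(1)}$, and write $X=X_1$. Put
$$g_0=x^\top\Gamma_z^{(1)}x,\qquad g_1=b^\top\Gamma_z^{(1)}x,\qquad g_2=u^\top\Gamma_w^{(1)}x.$$
By (2.6) and (2.10), $\sqrt n(F-F_1)=2\operatorname{Re}[\hat\omega_1(V_w^u+g_2)^2]$, with $\hat\omega_1$ taken at $w$. The square of this variable is uniformly integrable. Therefore
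$$\sqrt n\,(e^{iF}-e^{iF_1})=i\sqrt n\,(F-F_1)e^{iF_1}+o(1)\quad\text{in }L^2.$$

Multiply (2.11) by $e^{iF}$ and use exchangeability and $E[\zeta_1e^{iF_1}]=0$. By (2.10) and uniform integrability, $\hat\omega_1$ can be replaced by $\omega(X)$. By Lemma 2.1, the centering term in $\zeta_1$ can be replaced by $E[\omega_zV_z^aV_z^b]$. We obtain
$$E[a^\top\Gamma_zb\,e^{iF}]=E\big[\{\omega_z^2\,g_0\,V_z^a(V_z^b+g_1)+i\zeta(\psi+\bar\psi)\}\,e^{iF_1}\big]+o(1),$$
where
$$\zeta=\omega_zV_z^a(V_z^b+g_1)-E[\omega_zV_z^aV_z^b],\qquad \psi=\omega_w(V_w^u+g_2)^2.$$

By Lemma 2.2 and (2.7), the conditional law of $(g_0,g_1,g_2,F_1)$ given $X$ is asymptotically Gaussian, uniformly in $X$. The integrand is uniformly integrable under both the true law and this conditionally Gaussian law. A cutoff argument therefore lets us compute with the Gaussian law. The same applies to the left side.

For Gaussian variables, the factor $e^{iF}$ multiplies expectations of polynomials by $Ee^{iF}$ and shifts each mean by $i$ times the covariance with $F$. Here $|Ee^{iF}|$ is bounded below, so it cancels from the two sides. The shifted means of $g_1,g_2,\bar g_2$ are bounded linear forms in $x$, and are negligible by (∗). With $\Gamma^*=E\Gamma_z+i\operatorname{Cov}(\Gamma_z,F)$, Wick's formula gives
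$$a^\top\Gamma^*b=E\big[\omega_z^2V_z^a\{V_z^b\,x^\top\Gamma^*x+\mathcal C_{zz}(x,x;b,x)\}\big]+i\,\Xi(w,u)+i\,\Xi(\bar w,\bar u)+o(1),$$
where
$$\Xi(w,u)=\operatorname{Cov}\big(\omega_zV_z^aV_z^b,\ \omega_w((V_w^u)^2+s_{ww}^{uu})\big)+2E[\omega_z\omega_wV_z^aV_w^u\,s_{zw}^{bu}].$$
Taking $u=0$ yields
$$a^\top(E\Gamma_z)b=E\big[\omega_z^2V_z^a\{V_z^b\,x^\top(E\Gamma_z)x+\mathcal C_{zz}(x,x;b,x)\}\big]+o(1). \tag{2.13}$$
Now subtract (2.13), separate $w$ from $\bar w$ by comparing $u$ with $e^{i\pi/4}u$, and polarize in $u$. The result is
$$\begin{aligned}\mathcal C_{zw}(a,b;u,v)={}&E\big[\omega_z^2V_z^aV_z^b\,\mathcal C_{zw}(x,x;u,v)\big]\\&+\operatorname{Cov}\big(\omega_zV_z^aV_z^b,\ \omega_w(V_w^uV_w^v+s_{ww}^{uv})\big)\\&+E\big[\omega_z\omega_wV_z^a(V_w^us_{zw}^{bv}+V_w^vs_{zw}^{bu})\big]+o(1).\end{aligned}\tag{2.14}$$

These equations are uniform in bounded test vectors, so we may substitute $x'$ for any of them. A value of $\mathcal C$ in which $x'$ occurs exactly once is of the form (∗), and so is $E_X[\omega\,k(X',X)V^b]$. Below, $\approx$ means equality up to $o(1)$ in $L^2(P)$, as functions of $X'$.

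*Step 2: the covariance.* Take $a=v=x'$ in (2.14). Up to negligible terms, the three lines are $0$, $T_{zw}(V_z^bV_w^u)$ and $T_{zw}s_{zw}^{bu}$. By Proposition 2.3(ii),
$$s_{zw}^{bu}\approx U_{zw}(V_z^bV_w^u). \tag{2.15}$$
For general test vectors, the third line of (2.14) therefore equals the second line of (2.4), up to $o(1)$. Also $\omega_w(V_w^uV_w^v+s_{ww}^{uv})\approx h_w^{uv}$.

Let $f(X)=\mathcal C_{zw}(x,x;u,v)$ and $f_0=(h_w^{uv}-Eh_w^{uv})/\omega_z$. Taking $a=b=x'$ in (2.14) makes the third line negligible and gives $f\approx T_{zz}(f+f_0)$. Thus $f+f_0\approx(I-T_{zz})^{-1}f_0$. By (2.9), the first two lines of (2.14) add up to
$$E[\omega_z^2V_z^aV_z^b(f+f_0)]+o(1)=\operatorname{Cov}(h_z^{ab},h_w^{uv})+o(1).$$

*Step 3: the mean.* Take $w=z$, drop this index, and write $k=k(X',\cdot)$. With $a=b=v=x'$, (2.14) and (∗) give
$$\mathcal C(x',x';u,x')\approx E_X[\omega^2k^3V^u]+E_X[\omega^2kV^us^{x'x'}].$$
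By (2.15) and (2.9), the last term equals
$$E_X\big[\omega^2\,\{(I-T)^{-1}k^2\}\,T(kV^u)\big]+o(1).$$
The function $(I-T)^{-1}k^2$ is bounded in $L^2$. Moreover
$$T(kV^u)(X'')=x'^\top G\,E_X[\xi\,k(X'',X)^2\omega^2V^u],$$
which is of the form (∗) by Hölder's inequality. So the last term is negligible, and
$$\mathcal C(x',x';u,x')\approx E_X[\omega^2k^3V^u]. \tag{2.16}$$

Finally, let $f_1(X)=x^\top(E\Gamma)x$. Taking $a=b=x'$ in (2.13) gives $f_1\approx Tf_1$, so $f_1\approx0$. Substituting this and (2.16) in (2.13) gives (2.3). □

We can now return to the real axis.

**Proposition 2.4.** *Let $\mu_1,\dots,\mu_l\ge L+3\varepsilon$ be bounded sequences. The laws of $(\hat{\mathcal G}(\mu_i))_{i\le l}$ and $(\mathcal G(\mu_i))_{i\le l}$ merge. Furthermore, $\hat{\mathcal G}$ and its derivative are $O_P(1)$ uniformly within $r/2$ of each $\mu_i$.*

*Proof.* For $\mu=\mu_i$, let $\varphi(z)=(1-(z-\mu)^2/r^2)^m$. On the circle $|z-\mu|=r$ we have $|\varphi(z)|=(2|\operatorname{Im}z|/r)^m$. By Lemma 2.1, for a large fixed $m$, the matrix $\varphi\hat{\mathcal G}$ is bounded in $L^2$ uniformly on this circle.

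On the event $\{\|S_{22}\|\le L\}$, the function $\varphi\hat{\mathcal G}$ is analytic on the closed disc. Cauchy's formula gives the second assertion. It also shows that, on this event, $\hat{\mathcal G}(\mu)$ is the average of $\varphi\hat{\mathcal G}$ over the circle.

The arcs with $|\operatorname{Im}z|<\eta_0$ contribute $O(\eta_0)$ to this average in $L^2$. On the remaining arcs the integrand is Lipschitz in $L^2$, by Lemma 2.1 and Cauchy's estimate. The averages are thus approximated in $L^2$, uniformly in $n$, by finite Riemann sums, to which Lemmas 2.2 and 2.3 apply.

It follows that the averages are jointly asymptotically Gaussian, with means and covariances given by the corresponding weighted averages of $\mathsf m_z$ and $\mathsf c_{zw}$. By Proposition 2.3 these functions are bounded and analytic on the discs. Since $\varphi(\mu)=1$, the weighted averages equal their values at the centers. □

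*Proof of Theorem 2.1.* Admissible trimmings exist by Proposition 2.2, and we may work under the trimmed law. For $\lambda>\|S_{22}\|$ and $i\le p$, the inertia formula for Schur complements gives
$$\hat\tau_i>\lambda\iff\lambda_i(\hat M(\lambda)-\lambda I)>0. \tag{2.17}$$

(i) By Proposition 2.3, the function $\lambda\mapsto\lambda_i(M(\lambda))-\lambda$ has difference quotients in $[-C,-1]$ on $[L+3\varepsilon,\infty)$. At $\lambda=L+7\varepsilon/2$, assumption (b), (2.17) and Proposition 2.4 show that its value is at least $-o(1)$. It is therefore positive at $L+3\varepsilon$ for large $n$. Since $M$ is bounded, (i) follows. The kernel of $M(\theta_i)-\theta_iI$ has dimension $\#\{j:\theta_j=\theta_i\}$, so the vectors $y_i$ exist, and $\|y_i\|\le1$.

(ii) It suffices to consider subsequences along which every $\sqrt n(\theta_i-\theta_j)$ converges in $[-\infty,\infty]$. Let $\mathcal I$ be a maximal set of indices whose mutual limits are finite. Let $\theta$ be one of its roots, $J=J(\theta)$, and $t_j=\sqrt n(\theta_j-\theta)$. Put
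$$A_n=\sqrt n\,J^{-1/2}(M(\theta)-\theta I)J^{-1/2},\qquad B_n=J^{-1/2}\hat{\mathcal G}(\theta)J^{-1/2}=O_P(1).$$
For $\lambda=\theta+t/\sqrt n$, Taylor's formula and Proposition 2.4 give, uniformly for bounded $t$,
$$\sqrt n\,J^{-1/2}(\hat M(\lambda)-\lambda I)J^{-1/2}=A_n+B_n-tI+o_P(1). \tag{2.18}$$
By the slope bounds in (i) and the minimax principle, $\lambda_j(A_n)$ has the sign and the order of $t_j$. It is bounded for $j\in\mathcal I$ and diverges otherwise. From (2.17) and (2.18),
$$\sqrt n(\hat\tau_i-\theta)=\lambda_i(A_n+B_n)+o_P(1),\qquad i\in\mathcal I.$$
Eliminate the diverging block by a Schur complement. Up to $o_P(1)$, these eigenvalues are then those of the compression of $A_n+B_n$ to the spectral subspace of $A_n$ indexed by $\mathcal I$.

For $j\in\mathcal I$, expanding $(M(\theta_j)-\theta_jI)y_j=0$ around $\theta$ gives $A_nJ^{1/2}y_j=t_jJ^{1/2}y_j+o(1)$. If $\theta_i\ne\theta_j$, the two eigenvalue equations give
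$$y_i^\top\Big(I-\frac{M(\theta_i)-M(\theta_j)}{\theta_i-\theta_j}\Big)y_j=0.$$
So $y_i^\top Jy_j=\delta_{ij}+o(1)$ for all $i,j\in\mathcal I$. The vectors $J^{1/2}y_j$ are therefore within $o(1)$ of an orthonormal basis of the spectral subspace. Consequently $(\sqrt n(\hat\tau_i-\theta))_{i\in\mathcal I}$ is, up to $o_P(1)$, the ordered spectrum of
$$\big(t_i\delta_{ij}+y_i^\top\hat{\mathcal G}(\theta)y_j\big)_{i,j\in\mathcal I}.$$

Define $\hat N$ like $N$, with $\hat{\mathcal G}$ in place of $\mathcal G$. The same elimination, applied to $\sqrt n(\Theta-\theta I)+\hat N$, leads to the same matrix up to $o_P(1)$. Hence
$$\sqrt n\,\hat\tau_i=\lambda_i(\sqrt n\,\Theta+\hat N)+o_P(1),\qquad i\le p.$$
The laws of $\hat N$ and $N$ merge by Proposition 2.4. Since eigenvalues are $1$-Lipschitz in the operator norm, the theorem follows. □

## 3 Angles of the sample eigenvectors

Let $\hat v_i$ be a unit eigenvector for $\hat\tau_i$, and let $\hat y_i\in\mathbb R^p$ be its signal part. The angle between $\hat v_i$ and the span of the first $p$ population eigenvectors is $\arccos\|\hat y_i\|$. Subspace consistency means that this angle tends to zero in probability.

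**Theorem 3.1.** *Under (a) and (b), $\hat y_i^\top J(\theta_i)\hat y_i\to1$ in probability for each $i\le p$. If $\sqrt n\min_{j\ne i}|\theta_i-\theta_j|\to\infty$, then $\hat y_i=\pm y_i+o_P(1)$.*

*Proof.* On the event in (b), the noise part of $\hat v_i$ is $(\hat\tau_i-S_{22})^{-1}S_{21}\hat y_i$. Thus
$$\hat M(\hat\tau_i)\hat y_i=\hat\tau_i\hat y_i,\qquad \hat y_i^\top(I-\hat M'(\hat\tau_i))\hat y_i=1.$$
The first claim follows from Theorem 2.1 and Proposition 2.4.

For the second claim we have $\mathcal I=\{i\}$, and (2.18) gives $A_nJ^{1/2}\hat y_i=O_P(1)$. All eigenvalues of $A_n$ except the $i$th diverge, and $A_nJ^{1/2}y_i=0$. So $J^{1/2}\hat y_i$ is asymptotically parallel to $J^{1/2}y_i$, and the first claim fixes its length. □

## 4 Particular cases and consequences for eigen-inference

### 4.1 Noise that is small compared with the spikes

The next result shows that, for a fixed number of dominant spikes of the same order, the independence assumed by Wang and Fan (2017) and Cai et al. (2020) is not needed for a Gaussian matrix limit.

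**Corollary 4.1.** *Assume (a), $\liminf\tau_p>0$ and $\|S_{22}\|\to0$ in probability. Then Theorem 2.1 applies. For a suitable trimming, $\theta_i-\tau_i\to0$, and all the $\mathcal G(\theta_i)$ may be replaced by one centered Gaussian matrix with the covariance of $YY^\top$. The first $p$ sample eigenvectors are subspace consistent.*

*Proof.* Assumption (b) holds for all small $L$ and $\varepsilon$. By Proposition 2.2 and a diagonal argument, some trimming satisfies (2.1) with right side $\delta_nI$, where $\delta_n\to0$. Then $\|x\|^2\le\delta_n$ and $\|E\xi\xi^\top\|\le\delta_n$.

Now fix $L$ and $\varepsilon$. Uniformly in $z$ and $X$, we have $\omega_z(X)\to1$, $\|k_z(X,\cdot)\|_{L^4}\to0$ and $\|E[\omega_zY\xi^\top]\|\to0$. Hence $M(z)-EYY^\top$, $M'$, $T_{zw}$ and $\mathsf m_z$ tend to zero, and $V_z^a-a^\top Y\to0$ in $L^4$. The claims follow from Theorems 2.1 and 3.1. □

### 4.2 The ellipticity test under a common volatility

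To test the equality of the spikes, Bolivar-Cime and Perez-Abreu (2014) use, up to a Bartlett factor, the statistic
$$\mathcal R=-n\log\frac{\hat\tau_1\cdots\hat\tau_p}{\{(\hat\tau_1+\dots+\hat\tau_p)/p\}^p}.$$
They refer it to the chi-square law with $(p+2)(p-1)/2$ degrees of freedom. For smaller spikes or dependent variables this law must be rescaled.

Let $m=d-p$, $\gamma=m/n$ and $\xi=(m\rho)^{1/2}\nu$, where $\nu$ is uniform on the unit sphere and independent of $(Y,\rho)$. The volatility $\rho\ge0$ may depend on $Y$. We write $Y_{(1)},Y_{(2)}$ for the first two coordinates of $Y$.

**Proposition 4.1.** *Assume (a), (b) and $p\ge2$. Suppose that the law of $(Y,\rho)$ is invariant under orthogonal transformations of $Y$, and use the trimming of Proposition 2.2. Then all the roots equal one number $\theta$, and $G_\theta=gI$, where*
$$\omega=(1-\gamma g\rho)^{-1},\qquad \theta=g^{-1}+E[\omega\rho]=E[\omega Y_{(1)}^2].$$
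*Put $\kappa=\gamma g^2E[\omega^2\rho^2]$, $\beta=E[\omega^2\rho Y_{(1)}^2]$ and*
$$s^2=\frac{E[\omega^2Y_{(1)}^2Y_{(2)}^2]+\gamma g^2\beta^2/(1-\kappa)}{\{1+\gamma g^2\beta/(1-\kappa)\}^2}.$$
*The law of $\mathcal R$ merges with that of $(s/\theta)^2\chi^2_{(p+2)(p-1)/2}$.*

*Proof.* The trimming preserves both invariances. So $G_z$ and $M(z)$ are scalar matrices, $V_z^a=a^\top Y$, and $\mathsf m_z=0$. For functions $f$ of $(Y,\rho)$,
$$T_{\theta\theta}f=\gamma g^2\rho\,E[\omega^2\rho f],\qquad U_{\theta\theta}f=T_{\theta\theta}f/(1-\kappa).$$
Differentiating (2.2) gives $g'=-g^2/(1-\kappa)$, so $J(\theta)=\{1+\gamma g^2\beta/(1-\kappa)\}I$.

Thus $N$ is centered and orthogonally invariant, and (2.4) gives $\operatorname{Var}N_{12}=s^2$. Its traceless part $N_0$ therefore satisfies $\operatorname{tr}N_0^2\sim2s^2\chi^2_{(p+2)(p-1)/2}$. By a second-order expansion of the logarithm and Theorem 2.1, the law of $\mathcal R$ merges with that of $\operatorname{tr}N_0^2/(2\theta^2)$. □

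### 4.3 A shift caused by dependence

The last example has the same covariance matrix, centering and asymptotic variance as the Gaussian spiked model, but a different limit law.

Let $\nu$ be uniform on the unit sphere of $\mathbb R^\ell$, and let $m=(\ell+2)(\ell-1)/2$. Identify the traceless symmetric $\ell\times\ell$ matrices, under the Frobenius inner product, with $\mathbb R^m$. Let $Y\sim N(0,\tau)$ be independent of $\nu$, and put
$$H=\Big(\frac{m\ell}{\ell-1}\Big)^{1/2}\Big(\nu\nu^\top-\frac I\ell\Big),\qquad \xi=\operatorname{sign}(Y)\,H.$$

**Proposition 4.2.** *The vector $(Y,\xi)$ is centered, with covariance $\operatorname{diag}(\tau,1,\dots,1)$. Suppose that $m/n\to\gamma\in(0,\infty)$, and that $\tau$ is fixed and exceeds a constant depending only on $\gamma$. With $\kappa=\gamma/(\tau-1)^2$,*
$$\sqrt n\Big(\hat\tau_1-\tau-\frac mn\,\frac{\tau}{\tau-1}\Big)\xrightarrow{w}N\Big(\frac{4\sqrt2}{\pi}\,\tau\kappa^{3/2}(1-\kappa),\ \ 2\tau^2(1-\kappa)\Big).$$

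*Proof.* For traceless symmetric $B$ we have $E\,\nu^\top B\nu=0$ and $E(\nu^\top B\nu)^2=2\operatorname{tr}B^2/(\ell(\ell+2))$. This gives the mean and the covariance. By Jensen's inequality, the absolute moments of $\ell\,\nu^\top B\nu$ are at most those of the corresponding Gaussian quadratic form. So the unit linear forms of $\xi$ are bounded in every $L^q$. Since $\|\xi\|^2=m$, assumptions (a) and (b) hold for large $\tau$ by Remark 2.1.

Write $\gamma_n=m/n$. The matrix $A=(\gamma_n+\sqrt{\gamma_n})^{-1}I$ makes the left side of the matrix inequality in (2.1) equal to $(1+\sqrt{\gamma_n})^2I$. Taking $L\ge(1+\sqrt\gamma)^2$, we only need to remove the event $\{Y^2>n\}$. Its effect on the moments of $Y$ is exponentially small, and we omit it.

Now $G_z=gI$, $\omega=(1-\gamma_ng)^{-1}$, $V=Y$ and $M=\omega\tau$. At the root, $g^{-1}+\omega=\omega\tau$. Hence $\omega g=1/(\tau-1)$ and $\theta=\tau+\gamma_n\tau/(\tau-1)$.

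Let $\kappa_n=\gamma_n/(\tau-1)^2$. For functions $f$ of $Y$ we have $Tf=\kappa_nEf$. So the variance (2.4) is $2\omega^2\tau^2/(1-\kappa_n)$. As in the previous proof, $J=\omega/(1-\kappa_n)$. Finally,
$$\frac{\langle H,H'\rangle}{\sqrt m}=\frac{\sqrt m}{\ell-1}\big\{\ell(\nu^\top\nu')^2-1\big\}$$
converges with all moments to $(\chi_1^2-1)/\sqrt2$, whose third moment is $2\sqrt2$. Therefore (2.3) equals
$$\omega^4g^3\,(E|Y|)^2\,\gamma_n^{3/2}\,\big(2\sqrt2+o(1)\big),\qquad (E|Y|)^2=2\tau/\pi.$$
Since $N=\mathcal G(\theta)/J$, Theorem 2.1 gives the result. □

For Gaussian data the same statistic has limit $N(0,2\tau^2(1-\kappa))$ (Paul, 2007). So the term (2.3) cannot be dropped from Theorem 2.1. In this example, a confidence interval for $\tau$ based on the Gaussian formula has the wrong asymptotic level, although it uses the correct variance.

## References

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* **34**, 122–148.

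Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

Bai, Z. D. and Yao, J. (2008). Central limit theorems for eigenvalues in a spiked population model. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 447–474.

Bolivar-Cime, A. and Perez-Abreu, V. (2014). PCA and eigen-inference for a spiked covariance model with largest eigenvalues of same asymptotic order. *Braz. J. Probab. Stat.* **28**, 255–274.

Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. *Ann. Statist.* **48**, 1255–1280.

Earle, C. J. and Hamilton, R. S. (1970). A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* **16**, 61–65.

Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

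Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.* **2007**, rnm086.

Jiang, D. and Bai, Z. D. (2021). Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices. *Bernoulli* **27**, 274–294.

Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* **412**, 108808.

Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. *Ann. Statist.* **37**, 4104–4130.

Jung, S., Sen, A. and Marron, J. S. (2012). Boundary behavior in high dimension, low sample size asymptotics of PCA. *J. Multivariate Anal.* **109**, 190–203.

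Knowles, A. and Yin, J. (2014). The outliers of a deformed Wigner matrix. *Ann. Probab.* **42**, 1980–2031.

Louart, C. (2021). Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.

Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* **37**, 1778–1840.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17**, 1617–1642.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* **2018**, 6254–6289.

Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Ann. Statist.* **45**, 1342–1374.

Wang, Z. and Qin, B. (2026). Local law and outlier eigenvalues of spiked separable covariance matrices. arXiv:2608.29872.

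Wang, Z., Wu, D. and Fan, Z. (2024). Nonlinear spiked covariance matrices and signal propagation in deep neural networks. In *Proceedings of the 37th Conference on Learning Theory*.

Yata, K. and Aoshima, M. (2009). PCA consistency for non-Gaussian data in high dimension, low sample size context. *Comm. Statist. Theory Methods* **38**, 2634–2652.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* **105**, 193–215.

Yin, Y. and Zhou, W. (2023). Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. Preprint.

Zhang, Z., Zheng, S., Pan, G. and Zhong, P. (2022). Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. *Ann. Statist.* **50**, 2205–2230.
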